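\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\median}{median}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\conv}{conv}

\title{Inverse optimization for divisor methods of apportionment\\ under laminar and integrally convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An apportionment can be assessed by asking how far the regions must be reweighted, in the $\ell_1$-norm, before a given divisor method produces it.
When only the total number of seats is prescribed, Kawane, Nagano, and Izunaga proved that the optimal weights are unique and are medians of three values. They asked whether this extends to laminar constraints.
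We settle the question for the much larger class of integrally convex constraints.
Every optimal weight vector still has a median representation, and the problem still reduces to a monotone equation in one variable.
Uniqueness holds for almost all populations, but it holds for all populations and observations exactly when the constraints are bounds on individual regions.
For laminar constraints on $n$ regions, we compute optimal weights in $O(n\log n)$ expected time, or in $O(n\log^3 n)$ deterministic time.
We illustrate the results with the House of Representatives of Japan.
\end{abstract}

\section{Introduction}\label{sec:intro}

Divisor methods turn regional populations into integer numbers of seats~\cite{BY}.
Each of them minimizes a separable convex function of the seat vector. They therefore remain meaningful when the seats of individual regions, or of groups of regions, are bounded from below and above.

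Kawane, Nagano, and Izunaga~\cite{KNI} used inverse optimization~\cite{AO} to assess an observed apportionment.
They multiply the cost of each region by a weight, and seek the weights of average one that are $\ell_1$-closest to $\one$ and make the observation optimal.
Their main result~\cite[Theorem~2]{KNI} assumes that the total number of seats is the only constraint. It states that the optimal weight vector is unique, and that each weight is a median of three values depending on one multiplier $\lambda$. This gives an $O(n\log n)$ algorithm, which they note can be made linear.
They leave open the extension to bounds on a laminar family of groups, where one multiplier no longer describes optimality.

We answer this question for all integrally convex sets of apportionments.
This class contains the sets given by one or two laminar families, by submodular constraints, and by totally unimodular systems.
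Our results are the following.
\begin{itemize}
\item Every optimal weight vector has a median representation, with one multiplier for each region. The problem nevertheless reduces to a monotone equation in one variable, which is the relative price of raising and lowering a weight (Theorem~\ref{thm:median}). Three crossing group constraints can already destroy the representation (Example~\ref{ex:three}).
\item Under arbitrary constraints, the optimal weights are unique unless the populations lie on one of finitely many hyperplanes and quadrics. Among integrally convex constraints, we characterize those that give uniqueness for all populations (Theorem~\ref{thm:unique} and Corollary~\ref{cor:box}). A single group constraint can destroy uniqueness (Example~\ref{ex:two}).
\item The optimal weights point to a feasible transfer of seats that strictly improves both the forward and the inverse objective (Theorem~\ref{thm:exchange}).
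\item For every laminar family, optimal weights can be found in $O(n\log n)$ expected time. For every M-convex set, they can be found in strongly polynomial time (Theorem~\ref{thm:alg}).
\end{itemize}

Several of our tools are known.
Multipliers for the forward problem under totally unimodular constraints appear in Gaffke and Pukelsheim~\cite{GP}; see~\cite{MT} for integrally convex duality.
Frank and Murota~\cite{FM} treat inverse problems over box-TDI polyhedra in which a linear cost vector is modified.
For a fixed value of our scalar variable, the laminar problem is a total variation problem on a tree, solvable in $O(n\log n)$ time~\cite{Hochbaum,KPR}. The algorithmic contribution is to find the right value within the same bound.
For this we combine parametric search~\cite{Megiddo} with the shrinking of trees, as in~\cite{FS,CE}, and add a sampling step that removes breakpoints of the objective.
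Yang~\cite{Yang} gives a simplex method for a related total variation problem with a budget constraint.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:inverse} states the constrained problems.
Section~\ref{sec:theory} proves the theorems, Section~\ref{sec:japan} works out an application, and Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Divisor methods}

We follow the notation of~\cite{KNI}.
The regions $N=\{1,\dots,n\}$ have populations $p_i>0$, and there are $K\ge n$ seats. Put
\[
\X=\Bigl\{x\in\Z_{\ge0}^n \Bigm| \sum_{i\in N}x_i=K\Bigr\},\qquad \X_+=\{x\in\X\mid x\ge\one\}.
\]
A \emph{divisor criterion} is a strictly increasing function $d\colon\Z_{\ge0}\to\R$ with $k\le d(k)\le k+1$. The Adams method has $d(k)=k$.
The divisor method based on $d$ selects the minimizers over $\X$ of
\[
F(x)=\sum_{i\in N}f_i(x_i),\qquad f_i(x_i)=\frac1{p_i}\sum_{k=0}^{x_i-1}d(k);
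\]
see~\cite[Theorem~1]{KNI}.
We write $e_i$ for a unit vector, $s^+=\max\{s,0\}$, and $\sigma(w)=\sum_i w_i$. The symbols $\wedge$ and $\vee$ denote componentwise minimum and maximum.

\subsection{Discrete convex constraints}

Let $B\subseteq\X$ be the nonempty set of admissible apportionments. We consider four classes.
\begin{enumerate}
\item $B$ is \emph{box-constrained} if it is defined within $\X$ by integer bounds $l_i\le x_i\le u_i$.
\item $B$ is \emph{laminar} if it is defined within $\X$ by integer bounds $l_Y\le\sum_{i\in Y}x_i\le u_Y$ for $Y\in\mathcal L$, where any two members of $\mathcal L$ are disjoint or nested.
\item $B$ is \emph{M-convex} if, whenever $x,x'\in B$ and $x_i>x'_i$, some $j$ with $x_j<x'_j$ satisfies $x-e_i+e_j\in B$ and $x'+e_i-e_j\in B$.
\item $B$ is \emph{integrally convex} if every $z\in\conv B$ is a convex combination of points $x\in B$ with $\|x-z\|_\infty<1$.
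\end{enumerate}
Each class is contained in the next.
Nonempty intersections of two M-convex sets are integrally convex, and so are the sets of integer solutions of totally unimodular systems with integer right-hand sides.
An integrally convex set satisfies $B=\Z^n\cap\conv B$.
On an M-convex set, a point $x$ minimizes a linear function if and only if no point $x-e_i+e_j$ of the set has a smaller value.
These facts can be found in~\cite{Murota,MT}.

We also use a standard fact of Topkis~\cite{Topkis}.
A continuous submodular function on $[0,R]^V$ or $\{0,1\}^V$ has a least and a greatest minimizer.
If $G,G'$ are two such functions and $G'-G$ is nondecreasing, then their least minimizers satisfy $\lambda'\le\lambda$, because
\begin{equation}\label{eq:topkis}
G'(\lambda\wedge\lambda')-G'(\lambda')\le G(\lambda\wedge\lambda')-G(\lambda')\le G(\lambda)-G(\lambda\vee\lambda')\le0 .
\end{equation}

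\section{Inverse optimization approach}\label{sec:inverse}

\subsection{Forward problem: constrained weighted divisor method}

For $w\in\R^n_{\ge0}$, the forward problem is
\[
\text{(FP)}\qquad \text{minimize }\ \sum_{i\in N}w_if_i(x_i)\quad\text{subject to }\ x\in B .
\]
Fix an observation $\bar x\in B$. As in~\cite{KNI}, we assume throughout that $\bar x\ge\one$. Then
\[
a_i:=d(\bar x_i-1)/p_i\quad\text{and}\quad b_i:=d(\bar x_i)/p_i
\]
satisfy $0\le a_i<b_i$.
Let $C$ be the polyhedral cone of all $w\ge0$ for which $\bar x$ solves (FP).
Let $T$ be the convex cone generated by $B-\bar x$, and let
\[
\Lambda=\{\lambda\in\R^n\mid \lambda^\top y\ge0\ \ (y\in T)\}.
\]
Since $B\subseteq\X$, we have $\pm\one\in\Lambda$.
We call $\lambda\in\Lambda$ a \emph{certificate} for $w\ge0$ if
\begin{equation}\label{eq:cert}
a_iw_i\le\lambda_i\le b_iw_i\qquad(i\in N).
\end{equation}

\begin{lemma}\label{lem:cert}
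If $w\ge0$ has a certificate, then $w\in C$. The converse holds if $B$ is integrally convex.
\end{lemma}

\begin{proof}
Interpolate each $f_i$ linearly between consecutive integers, and let $g=\sum_iw_if_i$.
This function is convex, and \eqref{eq:cert} describes its subgradients at $\bar x$.
Hence a certificate exists if and only if $\bar x$ minimizes $g$ over $\conv B$. This gives the first claim.
Since $g$ is affine on each unit cube of the integer grid, integral convexity makes its minima over $B$ and $\conv B$ equal. This gives the converse.
\end{proof}

In particular, $C$ contains the positive vector $w^0=(1/b_i)_{i\in N}$, whose certificate is $\one$.

\subsection{Formulation of the inverse optimization problem}

The inverse problem is
\[
\text{(IP)}\qquad \text{minimize }\ \|w-\one\|_1\quad\text{subject to }\ w\in C,\quad \sigma(w)=n .
\]
Its optimal value is denoted by $\OPT(\bar x)$. For $B=\X$, this is the problem of~\cite{KNI}.

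For $\lambda\ge0$, condition \eqref{eq:cert} confines $w_i$ to $[\lambda_i/b_i,\lambda_i/a_i]$, where $\lambda_i/a_i:=+\infty$ if $a_i=0$.
The point of this interval closest to one is
\begin{equation}\label{eq:median}
w_i(\lambda):=\median\Bigl(\frac{\lambda_i}{b_i},\ 1,\ \frac{\lambda_i}{a_i}\Bigr).
\end{equation}
This is the formula of~\cite{KNI}, with a separate multiplier for each region.
The map $\lambda\mapsto w(\lambda)$ is nondecreasing. Every $\lambda\in\Lambda_+:=\Lambda\cap\R^n_{\ge0}$ is a certificate for $w(\lambda)$.

\section{Theoretical properties and algorithm}\label{sec:theory}

\subsection{Median representation and uniqueness}

The equation $\sigma(w(\lambda))=n$ cannot determine $n$ multipliers. We therefore introduce a different scalar.
For $\theta\in[0,1]$, let
\begin{equation}\label{eq:rho}
\rho_\theta(w)=\sum_{i\in N}\bigl[\theta(w_i-1)^++(1-\theta)(1-w_i)^+\bigr]
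=\tfrac12\|w-\one\|_1+\bigl(\theta-\tfrac12\bigr)\bigl(\sigma(w)-n\bigr).
\end{equation}
The first expression is the loss of quantile regression~\cite{KB}, and the second is a Lagrangian of (IP). Define
\[
\Phi(\theta)=\min_{w\in C}\rho_\theta(w),\qquad
W(\theta)=\{w\in C\mid\rho_\theta(w)=\Phi(\theta)\},\qquad
S(\theta)=\{\sigma(w)\mid w\in W(\theta)\}.
\]

\begin{lemma}[The scalar equation]\label{lem:S}
For every $B\subseteq\X$, the following hold.
\begin{enumerate}
\item[(i)] $\Phi$ is nonnegative, concave, and piecewise linear on $[0,1]$, and $\Phi(0)=\Phi(1)=0$.
\item[(ii)] For $\theta\in(0,1)$, we have $S(\theta)=[n+\Phi'_+(\theta),\,n+\Phi'_-(\theta)]$. Thus $S$ is nonincreasing, and $n\in S(\theta)$ holds exactly when $\theta$ maximizes $\Phi$. Such a $\theta\in(0,1)$ exists.
\item[(iii)] If $\theta^*\in(0,1)$ and $n\in S(\theta^*)$, then $\OPT(\bar x)=2\Phi(\theta^*)$, and the optimal set of (IP) is $\{w\in W(\theta^*)\mid\sigma(w)=n\}$.
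\end{enumerate}
\end{lemma}

\begin{proof}
(i) The hyperplanes $w_i=1$ divide $C$ into pointed polyhedra, on each of which $\rho_\theta$ is affine and nonnegative.
So $\Phi$ is the minimum of the affine functions $\theta\mapsto\rho_\theta(w)$, taken over the finitely many vertices $w$ of these polyhedra.
A large multiple of $w^0$ shows $\Phi(0)=0$, and $w=0$ shows $\Phi(1)=0$.

(ii) For $\theta\in(0,1)$, the convex set $W(\theta)$ is bounded, so it is the convex hull of the minimizing vertices.
The affine function belonging to $w$ has slope $\sigma(w)-n$, which gives the formula.
By (i), $\Phi$ attains its maximum in $(0,1)$.

(iii) By \eqref{eq:rho}, each feasible $w$ satisfies $\|w-\one\|_1=2\rho_{\theta^*}(w)\ge2\Phi(\theta^*)$. Equality means $w\in W(\theta^*)$, and it is attained because $n\in S(\theta^*)$.
\end{proof}

From now on, $\theta^*\in(0,1)$ denotes a solution of $n\in S(\theta)$.

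\begin{theorem}[Median representation]\label{thm:median}
Let $B$ be integrally convex.
\begin{enumerate}
\item[(i)] Every optimal weight vector $w^*$ has a certificate, and $w^*=w(\lambda)$ for each of its certificates $\lambda$.
\item[(ii)] The optimal weight vectors are exactly the vectors $w(\lambda)$ such that $\lambda$ minimizes $\rho_{\theta^*}(w(\lambda))$ over $\Lambda_+$ and $\sigma(w(\lambda))=n$.
\item[(iii)] If $B$ is M-convex, then
\begin{equation}\label{eq:order}
\Lambda=\{\lambda\mid \lambda_i\le\lambda_j\text{ whenever }\bar x-e_i+e_j\in B\}.
\end{equation}
For $\theta\in(0,1)$, the set $W(\theta)$ then consists of positive vectors and has a least element $w^-(\theta)$ and a greatest element $w^+(\theta)$. The segment from $w^-(\theta^*)$ to $w^+(\theta^*)$ contains exactly one optimal weight vector.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta\in(0,1)$ and $w\in C$. By Lemma~\ref{lem:cert}, $w$ has a certificate; let $\lambda$ be any one.
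Each summand of $\rho_\theta$ strictly decreases up to $1$ and strictly increases after $1$.
Hence $\rho_\theta(w(\lambda))\le\rho_\theta(w)$, with equality only if $w=w(\lambda)$.
Since $w(\mu)\in C$ for all $\mu\in\Lambda_+$, every $w\in W(\theta)$ equals $w(\lambda)$ for each of its certificates, and
\begin{equation}\label{eq:W}
W(\theta)=\{w(\lambda)\mid \lambda\text{ minimizes }\rho_\theta(w(\lambda))\text{ over }\Lambda_+\}.
\end{equation}
Together with Lemma~\ref{lem:S}\,(iii), this proves (i) and (ii).

For (iii), the optimality criterion for linear functions on M-convex sets gives \eqref{eq:order}.
So if $\lambda,\lambda'$ are certificates for $w,w'$, then $\lambda\wedge\lambda'$ and $\lambda\vee\lambda'$ are certificates for $w\wedge w'$ and $w\vee w'$.
Moreover,
\[
\rho_\theta(w\wedge w')+\rho_\theta(w\vee w')=\rho_\theta(w)+\rho_\theta(w').
\]
The compact set $W(\theta)$ is therefore closed under $\wedge$ and $\vee$, and has least and greatest elements.
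If $w\in C$ has a zero component and $0<\varepsilon w^0\le\one$, then $w\vee\varepsilon w^0\in C$ has a smaller value of $\rho_\theta$. This proves positivity.
Finally, $\sigma(w^-(\theta^*))\le n\le\sigma(w^+(\theta^*))$. The segment lies in $W(\theta^*)$, and $\sigma$ is injective on it.
\end{proof}

\begin{example}\label{ex:three}
Integral convexity cannot be omitted.
Take the Adams method, $K=8$, and $p=(3,3,5,3,3)$. Define $B$ within $\X_+$ by $x_1+x_4=3$, $x_2+x_4=3$, and $x_1+x_2+x_3=5$.
Then $B$ consists of $\bar x=(1,1,3,2,1)$ and $x'=(2,2,1,1,2)$.
Since $F(x')-F(\bar x)=1/15>0$, the optimal weight vector is $\one$.
But $w(\lambda)=\one$ forces $a\le\lambda\le b$, and then $\lambda^\top(x'-\bar x)\le b_1+b_2+b_5-2a_3-a_4=-2/15$. So no $\lambda\in\Lambda_+$ represents $\one$.
\end{example}

\begin{example}\label{ex:two}
Uniqueness fails under a single group constraint.
Take the Adams method, $p=(1,3,1,3)$, and $\bar x=(2,2,2,2)$, with the constraint $x_1+x_2=4$.
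Certificates satisfy $\lambda_1=\lambda_2$ and $\lambda_3=\lambda_4$. Hence a feasible $w$ has $3w_1\le2w_2$ and $3w_3\le2w_4$, which gives
\[
\|w-\one\|_1\ge(w_2-w_1)+(w_4-w_3)\ge\sigma(w)/5=4/5 .
\]
Equality holds for $w(s,s,s',s')=(s,\frac32s,s',\frac32s')$ whenever $s+s'=\frac85$ and $\frac23\le s\le\frac{14}{15}$.
Thus region~2 has weight $1$ in one optimal solution and weight $7/5$ in another.
\end{example}

The next theorem shows that such examples are exceptional, and determines the constraints for which they exist.
We call $T$ a \emph{box cone} if, for some $P,Q\subseteq N$,
\[
T=\{y\mid \sigma(y)=0,\ \ y_i\ge0\ (i\notin P),\ \ y_j\le0\ (j\notin Q)\}.
\]

\begin{theorem}[Uniqueness]\label{thm:unique}
Fix $d$, $B$, and $\bar x$.
\begin{enumerate}
\item[(i)] For arbitrary $B\subseteq\X$, there are finitely many nonzero polynomials in $p$, of degree at most two, such that (IP) has a unique solution whenever none of them vanishes at $p$.
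\item[(ii)] If $B$ is integrally convex and $T$ is a box cone, then (IP) has a unique solution for every $p$.
\item[(iii)] Let $B$ be integrally convex, and suppose that $d(0)>0$ or $B\subseteq\X_+$. If $T$ is not a box cone, then (IP) has infinitely many solutions for some $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $D=\operatorname{diag}(p)$. The polyhedral cone $C_0=D^{-1}C$ does not depend on $p$.
Suppose that $w'\ne w''$ are optimal, and let $w$ be their midpoint. Put $L=\{i\mid w_i<1\}$ and $U=\{i\mid w_i>1\}$.
Let $C_1$ be the face of $C_0$ that contains $D^{-1}w$ in its relative interior, and let
\[
E=\{v\in\operatorname{span}C_1\mid v_i=0\ \ (i\notin L\cup U)\}.
\]
The triple $(L,U,E)$ belongs to a finite collection that is independent of $p$. It suffices to find a nonzero polynomial that depends only on this triple and vanishes at $p$.

The objective is constant on the segment $[w',w'']$, so each of its convex summands is affine there. Hence $w'_i=w''_i=1$ outside $L\cup U$.
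Thus $z=D^{-1}(w'-w'')$ is a nonzero vector of $E$ with $p^\top z=0$.
Write $A_Y(v)=\sum_{i\in Y}p_iv_i$.
For $v\in E$ and small $\varepsilon$, both vectors $w\pm\varepsilon Dv$ lie in $C$. Since $w\in W(\theta^*)$,
\begin{equation}\label{eq:balance}
\theta^*A_U(v)=(1-\theta^*)A_L(v)\qquad(v\in E).
\end{equation}
If $E$ is spanned by a single vector $v$, then $p^\top v=0$, because $p^\top z=0$.
If some nonzero $v\in E$ vanishes on $L$ or on $U$, then $p^\top v=0$ by \eqref{eq:balance}.
Otherwise, fix linearly independent $v,v'\in E$. By \eqref{eq:balance},
\[
A_U(v)A_L(v')-A_U(v')A_L(v)=0 .
\]
The restrictions of $v,v'$ to $U$ are linearly independent, and so are their restrictions to $L$. The four factors are therefore independent linear forms in $p$, and the polynomial is nonzero.

(ii) The cone $T$ is generated by the vectors $e_j-e_i$ with $i\in P$ and $j\in Q$. So $\Lambda=\{\lambda\mid\lambda_i\le\lambda_j\ (i\in P,\ j\in Q)\}$.
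It follows that $C$ is the union, over $t\ge0$, of the boxes
\[
C(t)=\{w\ge0\mid a_iw_i\le t\ (i\in P),\ \ t\le b_jw_j\ (j\in Q)\}.
\]
Indeed, a certificate $\lambda$ gives $t=\max(\{0\}\cup\{\lambda_i\mid i\in P\})$. Conversely, $w\in C(t)$ has the certificate $\lambda_i=\median(a_iw_i,t,b_iw_i)$.
The unique minimizer of $\rho_{\theta^*}$ on $C(t)$ is the componentwise projection of $\one$, which is nondecreasing in $t$.
Any two optimal vectors are thus comparable. They have the same sum, so they coincide.

(iii) \emph{Step 1.} We show that there are $y\in T\cap\{0,\pm1\}^n$ and $\lambda\in\Lambda$ such that $\lambda^\top y=0$ and $\lambda$ is not constant on the support of $y$.
Suppose that no such pair exists.

Integral convexity, applied near $\bar x$, shows that $T$ is generated by $\{0,\pm1\}$-vectors. The same is then true of each face $T_\lambda=\{y\in T\mid\lambda^\top y=0\}$, $\lambda\in\Lambda$.
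By assumption, $\lambda$ is constant on the support of each such generator of $T_\lambda$.
Two nonzero generators with different constants would have disjoint supports, and their sum would give a pair of the excluded kind.
So $\lambda$ is constant on the union $Z_\lambda$ of the supports of the vectors in $T_\lambda$.

Let $Z$ be the union of the supports of the vectors in $T$, and let $H=\{y\mid\sigma(y)=0,\ y_i=0\ (i\notin Z)\}$.
Every $\lambda$ orthogonal to $T$ is constant on $Z$, and hence orthogonal to $H$. Therefore $T$ spans $H$.
Now let $T_\lambda$ be a facet of $T$. If $Z_\lambda=Z$, then $\lambda$ is constant on $Z$ and $T_\lambda=T$, which is impossible.
So the facet lies in $\{y_h=0\}$ for some $h\in Z$.
Since $y_h$ is not identically zero on $H$, the facet inequality within $H$ is $y_h\ge0$ or $y_h\le0$.
Thus $T$ is a box cone, a contradiction.

\emph{Step 2.} Take $y$ and $\lambda$ from Step~1. Let $L=\{i\mid y_i=-1\}$, $U=\{i\mid y_i=1\}$, and $k=|L|=|U|$.
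After subtracting a multiple of $\one$, we may assume $\sum_L\lambda_i=\sum_U\lambda_i=0$.
For $i\in L$, some $x\in B$ has $x_i<\bar x_i$, so the hypothesis gives $d(\bar x_i-1)>0$.
We can therefore choose $p$ so that $a_i=2$ on $L$, $b_i=2/3$ on $U$, and $a_i<1<b_i$ elsewhere.

Let $w$ be feasible, with certificate $\mu$ and $\|w-\one\|_1=2\delta$. Since $\sigma(w)=n$ and $\mu^\top y\ge0$,
\[
2(k-\delta)\le2\sum_{i\in L}w_i\le\sum_{i\in L}\mu_i\le\sum_{i\in U}\mu_i\le\frac23\sum_{i\in U}w_i\le\frac23(k+\delta).
\]
Hence $\OPT(\bar x)\ge k$.
For small $\varepsilon\ge0$, the vector $w(\one+\varepsilon\lambda)\in C$ has components $\frac12(1+\varepsilon\lambda_i)$ on $L$, $\frac32(1+\varepsilon\lambda_i)$ on $U$, and $1$ elsewhere.
Its sum is $n$ and its objective value is $k$, so it is optimal.
These vectors are distinct because $\lambda$ is not zero on $L\cup U$.
\end{proof}

For $B=\X$, the cone $\Lambda$ consists of the constant vectors. Theorems~\ref{thm:median} and~\ref{thm:unique}\,(ii) then recover~\cite[Theorem~2]{KNI}. The following corollary gives the exact range of its uniqueness statement.

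\begin{corollary}\label{cor:box}
Let $B\subseteq\X_+$ be integrally convex. Then (IP) has a unique solution for all $p$ and all $\bar x\in B$ if and only if $B$ is box-constrained.
\end{corollary}

\begin{proof}
Write $T(x)$ for the cone generated by $B-x$. By Theorem~\ref{thm:unique}, the first condition says that every $T(x)$ is a box cone. This holds if $B$ is box-constrained.
Conversely, if it holds, then $\conv B=\bigcap_{x\in B}(x+T(x))$ is defined by $\sigma(x)=K$ and integer bounds on coordinates. Now use $B=\Z^n\cap\conv B$.
\end{proof}

\subsection{Exchange property of the optimal weights}

For $B=\X$, any transfer within $\X_+$ from a region of weight below one to a region of weight above one is an improvement~\cite[Theorem~3]{KNI}.
Constraints may forbid all these transfers, but an improving move consistent with the weights still exists.
To prove this, we write $\rho_\theta(w(\lambda))=\sum_i\psi_{i,\theta}(\lambda_i)$, where
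\[
\psi_{i,\theta}(t)=\theta\,(t/b_i-1)^++(1-\theta)(1-t/a_i)^+\qquad(t\ge0).
\]
The second term is omitted if $a_i=0$. We set $\psi_{i,\theta}(t)=+\infty$ for $t<0$.
For $\theta\in(0,1)$, this convex function is minimized exactly on $[a_i,b_i]$.

\begin{theorem}\label{thm:exchange}
Let $B\subseteq\X_+$ be integrally convex, and let $w^*$ be optimal. Let $i$ be any region with $w^*_i\notin\{0,1\}$; one exists whenever $\OPT(\bar x)>0$.
Then there is $x'=\bar x+z\in B$, with $z\in\{0,\pm1\}^n$ and $z_i\neq0$, such that $z_j(w^*_j-1)\ge0$ for all $j$ and
\[
F(x')<F(\bar x),\qquad \OPT(x')<\OPT(\bar x).
\]
If $B$ is M-convex, then $z$ can be chosen to move a single seat.
\end{theorem}

\begin{proof}
Let $\lambda$ be a certificate for $w^*$. By Theorem~\ref{thm:median}, $w^*=w(\lambda)$, and $\lambda$ minimizes $\sum_j\psi_{j,\theta^*}(\lambda_j)$ over $\Lambda$.
The dual cone of $\Lambda$ is $T$. The optimality conditions of this polyhedral problem thus give $y\in T$ with $\lambda^\top y=0$ and $y_j\in\partial\psi_{j,\theta^*}(\lambda_j)$ for all $j$.
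Hence $y_j<0$ implies $\lambda_j\le a_j$, and $y_j>0$ implies $\lambda_j\ge b_j$. Also $y_i\ne0$, since $\lambda_i\notin[a_i,b_i]$.

For small $\varepsilon>0$, integral convexity expresses $\bar x+\varepsilon y$ as a positive convex combination of points $\bar x+z\in B$ with $z_j\in\{0,\operatorname{sign}y_j\}$.
The numbers $\lambda^\top z$ are nonnegative and average to zero, so all are zero. Choose one such $z$ with $z_i\ne0$.
If $B$ is M-convex, the exchange axiom gives $j$ with $z_j=-z_i$ such that $z'=z_ie_i+z_je_j$ satisfies $\bar x+z'\in B$ and $\bar x+z-z'\in B$. Then $\lambda^\top z'=0$, and we replace $z$ by $z'$.
The inequalities $z_j(w_j^*-1)\ge0$ follow from \eqref{eq:median}.

\emph{Decrease of $F$.} We have $F(x')-F(\bar x)=\sum_{z_j=1}b_j-\sum_{z_j=-1}a_j<\lambda^\top z=0$, where the term of $i$ makes the inequality strict.

\emph{Decrease of $\OPT$.} Let $a'_j<b'_j$ be the marginal costs at $x'$.
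If $z_j=-1$, then $\lambda_j=a_jw_j^*=b'_jw^*_j$. If $z_j=1$, then $\lambda_j=b_jw_j^*=a'_jw_j^*$.
Since $x'$ also minimizes $\lambda^\top x$ over $B$, the vector $\lambda$ is a certificate for $w^*$ at $x'$.
Suppose that $w^*$ were optimal there. Theorem~\ref{thm:median}\,(i) would give $\lambda_i=a'_iw^*_i$ if $w^*_i<1$, and $\lambda_i=b'_iw^*_i$ if $w_i^*>1$.
In both cases $a'_iw_i^*=b'_iw_i^*$, which contradicts $w_i^*>0$.
\end{proof}

\subsection{Algorithm}

In this subsection, $B$ is M-convex. Arithmetic operations, comparisons, and evaluations of $d$ take unit time.
By Theorem~\ref{thm:median}\,(iii), it suffices to maximize $\Phi$ and to compute $w^\pm(\theta^*)$.

\paragraph{Reduction to a graph}
For a general M-convex set, let $(V,A)$ be the digraph on $V=N$ with an arc $(i,j)$ whenever $i\neq j$ and $\bar x-e_i+e_j\in B$.

For a laminar set, we use a sparse digraph instead.
Assume that $\mathcal L$ contains $N$ and all singletons, has nonnegative lower bounds, and is given by its inclusion tree. Let $V=\mathcal L$ and identify $\{i\}$ with $i$; then $|V|\le2n-1$.
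For a set $Y$ with parent $Y'$, include the arc $(Y,Y')$ if $\sum_{i\in Y}\bar x_i>l_Y$, and the arc $(Y',Y)$ if $\sum_{i\in Y}\bar x_i<u_Y$.
Then $\bar x-e_i+e_j\in B$ if and only if $i$ reaches $j$ by a directed path.

Call $\lambda\in\R^V_{\ge0}$ \emph{isotone} if $\lambda_u\le\lambda_v$ for all $(u,v)\in A$.
In both cases, $\Lambda_+$ is the set of restrictions of isotone vectors to $N$. This follows from \eqref{eq:order}, since $\lambda\in\Lambda_+$ can be extended by $\lambda_v=\max(\{0\}\cup\{\lambda_i\mid i\in N\text{ reaches }v\})$.
Put $R=\max_ib_i$ and $M=1+\sum_i1/b_i+\sum_{a_i>0}1/a_i$, and define the submodular function
\[
\Psi_\theta(\lambda)=\sum_{i\in N}\psi_{i,\theta}(\lambda_i)+M\sum_{(u,v)\in A}(\lambda_u-\lambda_v)^+\qquad(\lambda\in[0,R]^V).
\]

\begin{lemma}\label{lem:graph}
For $\theta\in(0,1)$, the minimum of $\Psi_\theta$ is $\Phi(\theta)$. Formula \eqref{eq:median} maps its least and greatest minimizers to $w^-(\theta)$ and $w^+(\theta)$. The least minimizer is nonincreasing in $\theta$.
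\end{lemma}

\begin{proof}
Let $\eta=\sum_{(u,v)\in A}(\lambda_u-\lambda_v)^+$.
Replacing each $\lambda_v$ by $\max\{\lambda_u\mid u\text{ reaches }v\}$ makes $\lambda$ isotone and raises each coordinate by at most $\eta$. If $\eta>0$, this lowers $\Psi_\theta$, by the choice of $M$. So all minimizers are isotone.
Truncation at $R$ preserves isotonicity, and it strictly lowers $\psi_{i,\theta}(\lambda_i)$ when $\lambda_i>R$.
Hence the minimizers in \eqref{eq:W} are exactly the restrictions of the minimizers of $\Psi_\theta$. This gives the first two claims.
The last follows from \eqref{eq:topkis}, because $\Psi_{\theta'}(\lambda)-\Psi_\theta(\lambda)=(\theta'-\theta)(\sigma(w(\lambda))-n)$.
\end{proof}

\paragraph{Forest functions}
In the laminar case, we shrink an open interval $J$ of parameters and simplify $\Psi$ at the same time.
A \emph{forest function} on $J$ has the form
\begin{equation}\label{eq:forest}
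G_\theta(\lambda)=c_0+\sum_{v\in V}g_v\lambda_v+\sum_{uv\in E}c_{uv}|\lambda_u-\lambda_v|+\sum_{h\in\HH}c_h|\lambda_{v_h}-t_h|\qquad(\lambda\in[0,R]^V).
\end{equation}
Here $(V,E)$ is a forest, the coefficients $c_0,g_v,c_{uv},c_h$ are affine in $\theta$, and $c_{uv},c_h\ge0$ on $J$.
Each \emph{hinge} $h\in\HH$ has a vertex $v_h$ and a constant position $t_h\in(0,R)$. Terms with $t_h\in\{0,R\}$ are affine and are absorbed into the first two terms.
The \emph{size} is $m=|V|+|E|+|\HH|$.
Since $s^+=(s+|s|)/2$, the laminar $\Psi$ is a forest function of size $O(n)$ on $(0,1)$.

Let $\lambda^-(\theta)$ be the least minimizer of $G_\theta$. For $t\in[0,R)$ and $z\in\{0,1\}^V$, put
\[
G^t_\theta(z)=\sum_{v\in V}\Bigl(g_v+\sum_{h:\,v_h=v,\ t_h\le t}c_h-\sum_{h:\,v_h=v,\ t_h>t}c_h\Bigr)z_v+\sum_{uv\in E}c_{uv}|z_u-z_v| .
\]
The next lemma is the threshold method of Hochbaum~\cite{Hochbaum}; see also~\cite{KPR}. We include a proof because we use the procedure itself.

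\begin{lemma}\label{lem:threshold}
The indicator vector of $\{v\mid\lambda^-_v(\theta)>t\}$ is the least minimizer of $G^t_\theta$. Every coordinate of $\lambda^-(\theta)$ is $0$, $R$, or a hinge position.
The vector $\lambda^-(\theta)$ can be computed in $O(m\log m)$ time, and so can its limits at the two ends of $J$.
\end{lemma}

\begin{proof}
Let $[\lambda>t]$ be the indicator vector of $\{v\mid\lambda_v>t\}$. Term by term,
\begin{equation}\label{eq:coarea}
G_\theta(\lambda)=G_\theta(0)+\int_0^RG^t_\theta([\lambda>t])\,dt .
\end{equation}
By \eqref{eq:topkis}, the least minimizer $z^t$ of $G_\theta^t$ is nonincreasing in $t$. It is right-continuous and changes only at hinge positions. So $z^t=[\mu>t]$ for some $\mu$ with coordinates as stated.
By \eqref{eq:coarea}, $\mu$ minimizes $G_\theta$, and every minimizer $\lambda$ satisfies $[\lambda>t]\ge z^t$ for almost all $t$. Hence $\mu=\lambda^-(\theta)$.

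To compute $\mu$, sort the thresholds $\{0\}\cup\{t_h\}$ and recurse.
A call receives a range of consecutive thresholds and a set $V'$ of vertices. Every vertex outside $V'$ has a known label $z_v^t$ that is constant on this range.
At the middle threshold, treat the edges leaving $V'$ as linear terms, and minimize over the labels of $V'$ by dynamic programming on the forest, breaking ties in favor of fewer ones.
Pass the vertices with label $1$ to the larger thresholds, and the others to the smaller thresholds.
The sets $V'$ at one depth are disjoint, so each of the $O(\log m)$ depths costs $O(m)$.

The procedure uses $\theta$ only to compare affine functions of $\theta$. Comparing first values and then slopes runs it just inside either end of $J$.
\end{proof}

Regarded on $[0,1]^V$, the function $G^t$ is itself a forest function without hinges. By the lemma, its least minimizer there is again $z^t$.

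\paragraph{Eliminating vertices}
Call a vertex \emph{free} if it carries no hinge and has degree at most two.
The terms containing a free vertex $v$ are
\[
g\lambda_v+c_1|\lambda_v-y_1|+c_2|\lambda_v-y_2|,
\]
where $y_1,y_2$ are the variables of its neighbors, and a missing neighbor has coefficient zero.
The \emph{critical values} of $v$ are the roots of those of the four affine functions $g\pm c_1\pm c_2$ that are not identically zero.

\begin{lemma}\label{lem:eliminate}
Suppose that $J$ contains no critical value of a free vertex $v$. Then minimizing over $\lambda_v$ gives, in constant time, a forest function of smaller size.
Its least minimizer is the restriction of $\lambda^-(\theta)$, and $\lambda^-_v(\theta)$ is recovered from it by a rule independent of $\theta\in J$.
\end{lemma}

\begin{proof}
The four functions are the possible slopes in $\lambda_v$, and their signs are constant on $J$.
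The least optimal $\lambda_v$ is $0$ if $g-c_1-c_2\ge0$, and $R$ if $g+c_1+c_2<0$. Otherwise it is given by the table
\[
\begin{array}{c|cc}
 & g-c_1+c_2\ge0 & g-c_1+c_2<0\\\hline
g+c_1-c_2\ge0 & y_1\wedge y_2 & y_1\\
g+c_1-c_2<0 & y_2 & y_1\vee y_2
\end{array}
\]
Substituting $0$ or $R$ gives affine terms.
Substituting $y_1$, $y_2$, $y_1\wedge y_2$, or $y_1\vee y_2$ gives affine terms plus $c|y_1-y_2|$, where $c$ equals $c_2$, $c_1$, $(c_1+c_2-g)/2$, or $(c_1+c_2+g)/2$, respectively.
In each case $c\ge0$ on $J$. The graph remains a forest, since $v$ is deleted and its two neighbors, if present, are joined.
The claim on least minimizers holds for any partial minimization.
\end{proof}

A \emph{cut} at $\theta_0$ replaces $J=(\alpha,\beta)$ by $(\alpha,\theta_0)$ or $(\theta_0,\beta)$. It does nothing if $\theta_0\notin J$.
An \emph{elimination round} proceeds as follows.
By two-coloring the forest, choose a set $I$ of pairwise nonadjacent free vertices that contains at least half of them.
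Three times, cut at the median of the critical values of $I$ that remain in $J$, counted with multiplicity.
At most $4|I|/8$ of these values survive, so Lemma~\ref{lem:eliminate} applies to at least half of $I$. These eliminations do not interfere with one another.
Thus a round removes at least a quarter of the free vertices, using three cuts and $O(m)$ further time.
Recall also that at least half of the vertices of a forest have degree at most two.

\paragraph{Eliminating hinges}
Suppose that $\lambda^-$ is nonincreasing on $J=(\alpha,\beta)$. For $v\in V$ and $t\in[0,R)$, define the \emph{switching value}
\[
\tau(v,t)=\sup\bigl(\{\alpha\}\cup\{\theta\in J\mid\lambda^-_v(\theta)>t\}\bigr).
\]

\begin{lemma}\label{lem:switch}
One switching value can be computed in $O(m\log m)$ time.
\end{lemma}

\begin{proof}
Apply elimination rounds to copies of $G^t$ and $J$, excluding $v$ from the free vertices.
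At a cut $\theta_0$, compute the least minimizer of the current function. Keep the right part if its $v$-coordinate is $1$, and the left part otherwise.
By Lemmas~\ref{lem:threshold} and~\ref{lem:eliminate}, the closure of the interval always contains $\tau(v,t)$.

A forest with $q\ge2$ vertices has at least $\max\{2,q/2\}$ vertices of degree at most two, and hence at least $q/4$ such vertices other than $v$.
The number of vertices therefore decreases geometrically, and the total time is $O(m\log m)$.
In the end, the function is $c_0(\theta)+g(\theta)z_v$ on an interval $(\alpha',\beta')$. Then $\tau(v,t)=\sup(\{\alpha'\}\cup\{\theta\in(\alpha',\beta')\mid g(\theta)<0\})$.
\end{proof}

For a hinge $h$, let $t'_h$ be the largest number below $t_h$ among $0$ and the hinge positions.
By Lemma~\ref{lem:threshold}, $\lambda^-_{v_h}>t'_h$ is equivalent to $\lambda^-_{v_h}\ge t_h$.
Associate with $h$ the two values $\tau(v_h,t_h)$ and $\tau(v_h,t'_h)$. On an open subinterval containing neither of them, the sign of $\lambda^-_{v_h}(\theta)-t_h$ is constant.
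A \emph{sampling round} has four steps.
\begin{enumerate}
\item Draw eleven of the $2|\HH|$ indices of these values, independently and uniformly. Compute the eleven values, and then cut at each.
\item Compute the limits of $\lambda^-$ at both ends of the new interval. Call $h$ \emph{resolved} if $\lambda^-_{v_h}-t_h$ has the same sign $s_h\in\{0,\pm1\}$ at both ends, and hence throughout the interval.
\item For each resolved hinge with $s_h\ne0$, replace $|\lambda_{v_h}-t_h|$ by $s_h(\lambda_{v_h}-t_h)$.
\item For each resolved hinge with $s_h=0$, substitute $\lambda_{v_h}=t_h$. The vertex and its hinges disappear, and its edges become hinges or constants.
\end{enumerate}
The size falls by at least the number of resolved hinges.

On the new interval, the round preserves the minimum value and the remaining coordinates of $\lambda^-(\theta)$. This is clear for Step~4.
In Step~3, the new function is convex and agrees with the old one near $\lambda^-(\theta)$, so this point still minimizes it.
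If it had a smaller minimizer, then nearby points on the segment toward that minimizer would minimize the old function, which is impossible.

\paragraph{The search}
The cuts of the main algorithm use the following \emph{slope rule}. Compute a minimizer $\lambda$ of $G_{\theta_0}$. Keep the right part if the affine function $\theta\mapsto G_\theta(\lambda)$ has positive slope, and keep the left part otherwise.

\begin{algorithm}[ht]
\caption{Solving (IP) under laminar constraints}\label{alg}
\begin{algorithmic}[1]
\State Construct $\Psi$, and set $G\gets\Psi$ and $J\gets(0,1)$
\State \textbf{if} $\min\Psi_{1/2}=0$ \textbf{then return} $\one$
\While{the size $m$ of $G$ is positive}
  \If{$|\HH|\le m/10$}
    \State Perform an elimination round, using the slope rule
  \Else
    \State Perform a sampling round, using the slope rule
  \EndIf
\EndWhile
\State Let $\theta^*$ be an endpoint of $J$ at which $c_0$ is largest
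\State Compute $w^-(\theta^*)$ and $w^+(\theta^*)$ from $\Psi_{\theta^*}$
\State \Return their convex combination with sum $n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
\begin{enumerate}
\item[(i)] If $B$ is laminar, Algorithm~\ref{alg} returns an exact optimal weight vector in $O(n\log n)$ expected time.
\item[(ii)] If $B$ is laminar, an optimal weight vector can be computed deterministically in $O(n\log^3n)$ time.
\item[(iii)] If $B$ is M-convex, an optimal weight vector can be computed in strongly polynomial time, with $n(n-1)$ membership tests for $B$ and $O(n^2)$ minimum cut computations on $n+2$ vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) \emph{Correctness.} We have $\Phi(1/2)=0$ if and only if $\one\in C$, so Line~2 is correct.
Otherwise all maximizers of $\Phi$ lie in $(0,1)$. Let $\hat\theta$ be the smallest one.
By Lemma~\ref{lem:graph} and the properties of the two rounds, $\min G_\theta=\Phi(\theta)$ and $\lambda^-$ is nonincreasing on the current interval $J$.

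We claim that $\hat\theta$ stays in the closure of $J$.
At a cut $\theta_0$, the line $\theta\mapsto G_\theta(\lambda)$ lies above $\Phi$ on this closure and touches it at $\theta_0$.
A positive slope gives $\Phi(\theta)<\Phi(\theta_0)$ for $\theta<\theta_0$, so $\hat\theta\ge\theta_0$.
A nonpositive slope gives $\Phi(\theta)\le\Phi(\theta_0)$ for $\theta>\theta_0$, so $\hat\theta\le\theta_0$. This proves the claim.

When $m=0$, the function $\Phi$ equals the affine function $c_0$ on the closure of $J$. The chosen endpoint therefore maximizes $\Phi$.
The output is optimal by Lemma~\ref{lem:S} and Theorem~\ref{thm:median}\,(iii).

\emph{Running time.} Each round takes $O(m\log n)$ time by Lemmas~\ref{lem:threshold} and~\ref{lem:switch}.
If $|\HH|\le m/10$, then $m\le2|V|+|\HH|$ gives $|V|\ge9m/20$. There are at least $|V|/2-|\HH|\ge m/8$ free vertices, so the size falls by at least $m/32$.

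For a sampling round, put $s=2|\HH|$.
Divide the $s$ switching values into those below, equal to, and above $\hat\theta$. Order each class by distance from $\hat\theta$, breaking ties arbitrarily.
The new open interval contains no sampled value and has $\hat\theta$ in its closure. It can therefore contain the $r$th value of a class only if none of the first $r$ values of that class was sampled.
The expected number of values that it contains is at most
\[
3\sum_{r=1}^{s}\Bigl(1-\frac rs\Bigr)^{11}\le\frac{3s}{12}=\frac{|\HH|}2 .
\]
So the expected number of resolved hinges is at least $|\HH|/2>m/20$.

In both cases, the expected size after the round is at most $31m/32$. The expected sum of the sizes over all rounds is thus $O(n)$.
The final step takes $O(n\log n)$ time by Lemma~\ref{lem:threshold}; the substitution $\lambda\mapsto R\one-\lambda$ gives the greatest minimizer.

(ii) After Line~2, run the recursion of Lemma~\ref{lem:threshold} on $\Psi$, leaving $\theta\in J$ unspecified.
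The binary problems at one depth together form a forest function of size $O(n)$ without hinges.
Eliminate all its vertices in $O(\log n)$ rounds, deciding each cut by the slope rule applied to $\Psi$.
By Lemma~\ref{lem:eliminate}, back-substitution gives labels valid throughout the new interval, so the recursion can continue.
After $O(\log n)$ depths, the least minimizer of $\Psi_\theta$ is constant on $J$. Then $\Phi$ is affine on $J$, and we finish as in (i).
There are $O(\log^2n)$ cuts, each costing $O(n\log n)$.

(iii) The membership tests give $(V,A)$.
The first paragraph of the proof of Lemma~\ref{lem:threshold} applies to any graph. Hence
\[
\Phi(\theta)=\Psi_\theta(0)+\int_0^R\min_{z}\Psi^t_\theta(z)\,dt .
\]
There are at most $2n$ distinct functions $\Psi^t$, and minimizing $\Psi^t_\theta$ is a minimum cut problem.
By Lemma~\ref{lem:graph}, its least minimizer is nonincreasing in $\theta$. The concave function $\theta\mapsto\min_z\Psi_\theta^t(z)$ thus has at most $n+1$ linear pieces.
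The method of Eisner and Severance~\cite{ES} constructs a concave function with $q$ linear pieces from $O(q)$ evaluations that each return a supporting line.
So $O(n^2)$ minimum cuts give $\Phi$ explicitly, and $O(n)$ more give $w^\pm(\theta^*)$.
\end{proof}

\section{Application to the House of Representatives of Japan}\label{sec:japan}

We use the Adams method, with the populations and seats for the 2021 election listed in the appendix of~\cite{KNI}. The unconstrained optimal value reported there is $0.614$.
We group the 47 prefectures into the eleven proportional representation blocks, and fix the total of each block at its observed value.
This constraint is not part of the electoral law. It isolates the imbalance that lies within blocks.

Here $\Lambda$ consists of the vectors that are constant on each block.
In eight blocks, the intervals $[a_i,b_i]$ have a common point, so all weights there equal one.
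Table~\ref{tab} lists the other three blocks.

\begin{table}[ht]
\centering
\caption{The prefecture $i$ with the largest $a_i$ and the prefecture $j$ with the smallest $b_j$ in each block that needs a correction.}\label{tab}
\begin{tabular}{llrlrr}
\toprule
Block & $i$ & $1/a_i$ & $j$ & $1/b_j$ & $b_j/a_i$\\
\midrule
Northern Kanto & Ibaraki & 460,572 & Saitama & 470,379 & 0.979\\
Tokai & Gifu & 475,182 & Aichi & 477,651 & 0.995\\
Kyushu & Nagasaki & 432,005 & Fukuoka & 447,552 & 0.965\\
\bottomrule
\end{tabular}
\end{table}

Choose $\theta$ so that $\theta/(1-\theta)$ is the ratio $b_j/a_i$ of Kyushu.
In the first two blocks, the loss has slope $\theta/b_j-(1-\theta)/a_i<0$ just below $a_i$ and positive slope above $a_i$. Their multipliers therefore equal $a_i$.
In Kyushu, every multiplier in $[b_j,a_i]$ minimizes the loss, and exactly one of them makes the weights sum to $47$.
So this $\theta$ solves the scalar equation, and the optimal weights are unique.

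They are $1.021$ for Saitama, $1.005$ for Aichi, $1.004$ for Fukuoka, $0.969$ for Nagasaki, and exactly one elsewhere.
The optimal value is $0.061$. About one tenth of the original correction remains once the block totals are taken as given.

\section{Conclusion}\label{sec:conclusion}

The two parts of the main theorem of~\cite{KNI} behave differently under constraints.
The median representation and the reduction to one monotone equation extend to every integrally convex set.
Uniqueness extends to almost all populations, and its unconditional form characterizes box constraints.
Under laminar constraints, the inverse problem is solvable in $O(n\log n)$ expected time.

We do not know whether this bound can be attained deterministically, or whether the linear bound of the unconstrained case extends to laminar families.
It would also be useful to have a fast combinatorial algorithm for two laminar families, where the median representation holds but the multipliers need not form a lattice.

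\end{document}
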